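# Computing Sparse Fourier Transforms of $q$-ary Functions from $\tilde O(S\sqrt n)$ Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a function of length-$n$ sequences over a fixed $q$-ary alphabet has $S=\Theta(q^{n\delta})$ Fourier coefficients at random locations, where $0<\delta<1$. The $q$-SFT algorithm of Erginbas, Kang, Aghazadeh and Ramchandran recovers them from $O(Sn)$ noiseless evaluations. Is one evaluation per digit of the support really needed? We show that it is not. For every fixed $q\ge2$ and arbitrary unknown complex values, we recover the transform exactly from $O(S\sqrt n\log^5n)$ evaluations in $S^{1+o(1)}$ operations, with failure probability $O(1/S)$. For values from a phase-shift constellation, a non-adaptive variant uses $O(S\sqrt n\log^{5/2}n)$ evaluations and keeps the $O(Sn^2)$ running time of $q$-SFT. Finally, every algorithm that samples within polynomially many preselected affine spaces of size $S\,\mathrm{poly}(n)$, as $q$-SFT and ours do, needs $\Omega(S\sqrt{n/\log n})$ evaluations.

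## I. Introduction

Functions of sequences, such as the fitness of a protein or the folding energy of an RNA strand, are often studied through their Fourier expansion
$$f[\mathbf m]=\sum_{\mathbf k\in\mathbb Z_q^n}F[\mathbf k]\,\omega^{\langle\mathbf m,\mathbf k\rangle},\qquad \omega=e^{2\pi\sqrt{-1}/q}.$$
When only $S$ of the $N=q^n$ coefficients are nonzero, few evaluations of $f$ determine $F$. For a random support, Erginbas, Kang, Aghazadeh and Ramchandran [1, Theorem 1] show that their algorithm $q$-SFT succeeds with probability $1-O(1/S)$ using $O(Sn)$ noiseless samples and $O(Sn^2\log q)$ operations.

The figure $Sn$ looks hard to improve. The support takes $\Theta(Sn)$ digits to write down, and the phase of an isolated coefficient reveals one of them. The values need not help to tell coefficients apart, since they may all be equal.

An exact sample, however, is a sum of $S$ terms and can carry many digits. We show how to extract about $\sqrt n$ digits per sample, whatever the values are. The small Fourier transforms inside $q$-SFT are polar transforms, so nearly all of their samples can be predicted from the others. We query the unpredictable samples and compute the rest.

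### A. Contribution

- For arbitrary complex values and any fixed $q$, prime or composite, we reduce the sample complexity from $O(Sn)$ to $O(S\sqrt n\log^5n)$ (Theorem 1). The price is $O(\log n)$ rounds of adaptivity and running time $S\cdot2^{O(n/\log n)}=S^{1+o(1)}$.
- For polynomially bounded cyclotomic integers, which include the constellation of [1], we obtain $O(S\sqrt n\log^{5/2}n)$ non-adaptive samples and $O(Sn^2)$ operations (Theorem 2).
- We prove that the exponent of $n$ is optimal among algorithms based on affine subsampling, even with adaptivity and unlimited computation (Theorem 3).

### B. Related Work

For $q=2$, subsampling and peeling use $O(S\log(N/S))$ or $O(Sn)$ samples [2], [3], [4]. These ideas were extended to all $q$ in [1] and to mixed alphabets in [5], again with $O(Sn)$ samples. Algorithms for worst-case signals in every dimension [6], [7] use more. We know of no earlier $o(Sn)$ bound that allows arbitrary values when $q$ is fixed. The $O(S)$ bounds of [8], [9] concern long cyclic axes, on which one phase reveals many digits. The limits in [10] concern freely chosen linear measurements.

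The closest work in technique is that of Haghighatshoar, Abbe and Telatar [11]. They combine Arıkan's entropy martingale [12] with a discrete entropy power inequality. They show that a vanishing fraction of Hadamard rows preserves almost all the entropy of an i.i.d. vector with a fixed, known, finitely supported law. Yuan et al. [13] develop successive cancellation decoding for such matrices. We use these ideas, but our source is unknown and its alphabet grows with $S$, so exact successive cancellation can take exponential time. Our main technical step is a decoder that keeps short lists and converts their failures into erasures.

Several other ingredients are borrowed. The division into a rough stage, driven by a sumset inequality, and a fine stage follows the polar coding literature, for example [14]. Vandermonde kernels appear in [15], and our sumset inequality is deduced from Green, Manners and Tao [16]. Recovery by prefixes goes back at least to [17], and random linear hashing is standard [4]. Section IV is in the spirit of coin weighing [18].

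## II. Problem Statement

An oracle returns $f[\mathbf m]$ exactly on query $\mathbf m$. As in [1], exact arithmetic operations and comparisons have unit cost. We fix $q\ge2$ and $0<\delta<1$, let constants depend on them, and take $n$ large. An event holds *w.h.p.* if it fails with probability $O(1/N)$. Polynomially many such events hold together with probability $1-O(1/S)$. Entropies are in nats.

**Assumption 1.**

1. $F$ is a sum of $S$ *terms*, the $i$th placing the value $\alpha_i$ at location $\mathbf k_i$. The locations are independent and uniform in $\mathbb Z_q^n$. The values are unknown nonzero complex numbers, fixed before the locations are drawn.
2. $S$ is known and $S=\Theta(N^\delta)$.

This is the random support model of [1] in its principal regime $S=q^{n\delta}$. The next assumption is used only in Section IV.

**Assumption 2.** Fix a multiple $\kappa$ of $q$, a primitive $\kappa$th root of unity $\zeta$, and a constant $A_0$. Up to a known common scale, the values lie in $\mathbb Z[\zeta]$, with coordinates in the power basis of magnitude at most $n^{A_0}$. The oracle returns $f[\mathbf m]$ by its coordinates. For $\kappa=4$ these are its real and imaginary parts.

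## III. Algorithm: Arbitrary Values

Let $F_\nu$ be the transform of the restriction of $f$ to $\mathbb Z_q^\nu\times\{\mathbf 0\}$. It is obtained by cutting each $\mathbf k_i$ to its first $\nu$ digits, and $F_n=F$. Algorithm 1 computes $F_\nu$ for increasing $\nu$. Throughout, $B=q^b$ is the least power of $q$ with $B\ge2S$, and $C=\lceil4\log_2n\rceil$.

> **Algorithm 1**
>
> 1. Set $\ell=\lceil n^{1/4}\rceil$ and $\nu=b+\ell$. Sample the tables $U_{c,r}$ with $r\le\nu$ in full. Obtain $F_\nu$ by bin detection and completion.
> 2. Set $\nu'=b+2\ell$ if $\ell<n/\ln^2n$, and $\nu'=n$ otherwise.
> 3. Using $F_\nu$, decode the tables $U_{c,r}$ for $c\in[C]$ and $\nu<r\le\nu'$. Compute those with $r\le\nu$ directly from $F_\nu$.
> 4. Obtain $F_{\nu'}$ by bin detection and completion.
> 5. If $\nu'=n$, stop. Otherwise set $\nu=\nu'$, double $\ell$, and return to step 2.

### A. Subsampling and Aliasing

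Character orthogonality gives the aliasing identity of [1]: for $\mathbf M\in\mathbb Z_q^{n\times b}$,
$$U[\mathbf j]:=q^{-b}\sum_{\mathbf l\in\mathbb Z_q^b}f[\mathbf{Ml}+\mathbf d]\,\omega^{-\langle\mathbf j,\mathbf l\rangle}=\sum_{\mathbf k:\,\mathbf M^{\mathrm T}\mathbf k=\mathbf j}F[\mathbf k]\,\omega^{\langle\mathbf d,\mathbf k\rangle}.\tag{1}$$
For group $c\in[C]$, let $\mathbf M_c^{\mathrm T}$ select the coordinates in the window $I_c=2C(c-1)+[b]$. All windows lie within the first $b+n^{1/4}$ coordinates. Term $i$ belongs to *bin* $\mathbf M_c^{\mathrm T}\mathbf k_i$. Let $U_{c,0}$ be the table (1) with offset $\mathbf 0$. For $r\in[n]\setminus I_c$, let $U_{c,r}$ be the table with offset $\mathbf e_r$.

Each table $U$ has an FFT tree. Its node $a\in\mathbb Z_q^t$ holds the vector
$$u^a[\mathbf j']=\sum_{\mathbf j\in\mathbb Z_q^t}U[\mathbf j,\mathbf j']\,\omega^{\langle a,\mathbf j\rangle},\qquad\mathbf j'\in\mathbb Z_q^{b-t}.$$
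The root holds $U$. A node and its children are related by *butterflies*:
$$u^{ax}[\mathbf j'']=\sum_{i=0}^{q-1}u^a[i,\mathbf j'']\,\omega^{ix},\qquad x=0,\dots,q-1.\tag{2}$$
To *measure* node $a$, query the $q^{b-t}$ points whose index $\mathbf l$ begins with $a$ and apply an FFT. This gives $u^a$ exactly. Our decoders traverse the tree depth first, taking children in increasing order, and invert (2) once all children are known.

### B. Bin Detection and Completion

Let $b+n^{1/4}\le\nu\le n$. Bin $\mathbf j$ of group $c$ *passes* if $U_{c,0}[\mathbf j]\ne0$ and $U_{c,r}[\mathbf j]/U_{c,0}[\mathbf j]$ is a power of $\omega$ for every $r\in[\nu]\setminus I_c$. It then reports the value $U_{c,0}[\mathbf j]$ at the location given by $\mathbf j$ and these exponents. Let $\widehat F$ collect the reports, with conflicts settled arbitrarily.

**Proposition 1.** *The following holds w.h.p. Even if up to $S/n^4$ entries of each table are corrupted arbitrarily, $\widehat F$ differs from $F_\nu$ in at most $S/n^2$ locations.*

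*Proof.* See Appendix A. ∎

The remaining errors are few enough to be removed by ordinary hashing, which we call *completion*.

**Proposition 2.** *Given an estimate that differs from $F_\nu$ in at most $S/n^2$ locations, one can compute $F_\nu$ w.h.p. from $O(S)$ fresh non-adaptive samples in $O(Sn^2)$ operations.*

*Proof.* See Appendix B. ∎

### C. Successive Cancellation Decoder

Fix $c$ and $r>\nu=b+\ell$. Let $Y_{\mathbf j}$ be the multiset of values in bin $\mathbf j$. We read it from $F_\nu$, correctly unless two terms of the bin share their first $\nu$ digits. The entry $U_{c,r}[\mathbf j]$ is the sum of these values, each multiplied by an independent uniform power of $\omega$. Set
$$m=\lfloor\ell/3\rfloor,\qquad R=\lceil20\ln n\rceil+1,\qquad\eta_g=q^{-3m(R+1-g)}\quad(1\le g\le R).$$
To *trim* a finitely supported distribution at *age* $g$, delete its atoms of mass below $\eta_g$ and renormalize. The result is a *list*, possibly empty, of at most $1/\eta_g$ atoms.

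**Soft stage.** When the decoder enters a node, each entry has a *message*. Either the entry is *erased*, or it equals a known number plus an unknown part $Z$, and the message is a list $\mu$ for $Z$ together with an age. At the root, $Z=U_{c,r}[\mathbf j]$ and $\mu$ is its law given $Y_{\mathbf j}$, trimmed at age 1. A root entry with $|Y_{\mathbf j}|>m$ is erased instead.

Consider a butterfly whose erased inputs form a set $E$ of size $e$, and put $\Lambda(z)=\prod_{i\in E}(z-\omega^i)$. For $x\ge e$, the polynomial $z^{x-e}\Lambda(z)$ is monic of degree $x$. Once outputs $0,\dots,x-1$ are known, output $x$ therefore equals a known number plus
$$Z'_x=\sum_{i\notin E}\omega^{i(x-e)}\Lambda(\omega^i)Z_i.\tag{3}$$
The output messages are computed by treating the $Z_i$ as independent with laws $\mu_i$.

1. Outputs $x<e$ are erased.
2. If $e<q$, output $e$ is the *leading* output. Its age is one more than the largest input age. If this exceeds $R$, the butterfly *overflows* and all outputs are erased. Otherwise its list is the law of $Z'_e$, trimmed at that age. This list is empty if an input list is empty.
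3. For $x>e$, the values $Z'_e,\dots,Z'_{x-1}$ are known. If $Z'_e$ is not in the leading list, output $x$ is erased. Otherwise its list is the conditional law of $Z'_x$ given these values, trimmed at age 1. It is also erased if the conditioning event has probability zero.

The thresholds rise with age so that a value deleted earlier is very unlikely to produce a sum in a later list. The test in rule 3 thus detects nearly every harmful deletion.

**Hard stage.** The soft stage ends at a set of *stop nodes* of depth at most $m$, one on each path. At a stop node $a$, each entry is guessed from the heaviest atom of its list, or as zero if there is none. Appendix C chooses the stop nodes and computes bounds $\tilde p_a\ge1/m$ on the error probability of these guesses.

If $\tilde p_a>1/(2q^2)$, measure $a$. Otherwise let $L=q^w$ be the largest power of $q$ with $L^2\tilde p_a\le1/2$, and descend in $J=\lceil2\log_2n\rceil$ steps of $w$ levels each. A step visits the descendants $v\in\mathbb Z_q^w$ in lexicographic order.

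- If $v$ is zero or a standard basis vector, that descendant is measured.
- Otherwise each of its entries is the $v$th Fourier sum of $L$ guessed entries. Change at most one of these guesses so as to match all earlier Fourier sums, if this is possible. The resulting $v$th sum is the new guess.

After $J$ steps the guesses are accepted as exact.

**Proposition 3.** *Let $n^{1/4}\le\ell\le2n/\ln^2n$. Given $F_\nu$, w.h.p. the decoder recovers all but $S/n^4$ entries of $U_{c,r}$. It uses one round of $O(S\log^3n/\sqrt m)$ samples and $S\cdot2^{O(m\log n)}$ operations.*

*Proof.* See Appendices C and D. ∎

**Theorem 1 (Arbitrary Values).** *Under Assumption 1, Algorithm 1 outputs $F$ exactly with probability $1-O(1/S)$. It uses $O(S\sqrt n\log^5n)$ samples in $O(\log n)$ rounds, and $S\cdot2^{O(n/\log n)}=S^{1+o(1)}$ operations.*

*Proof.* Correctness follows from Propositions 1–3 by induction over the $O(\log n)$ passes. Step 1 takes $O(Sn^{1/4}\log n)$ samples. A pass takes $O(S+C(\nu'-\nu)S\log^3n/\sqrt\ell)$ samples. Before the last pass $\nu'-\nu=\ell$, and these costs sum geometrically to $O(S\sqrt n\log^3n)$. In the last pass $\ell=\Theta(n/\log^2n)$, and the cost is $O(S\sqrt n\log^5n)$. The time bound follows from $m=O(n/\log^2n)$. A run that exceeds either budget is aborted. ∎

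## IV. Algorithm: Bounded Values

Under Assumption 2, congruences can replace the lists. For $0\le x<q$ define
$$P_x(z)=\prod_{y<x}(z-\omega^y)=\sum_{y\le x}P_{x,y}z^y,\qquad D_x=P_x(\omega^x),$$
and put $D_a=\prod_sD_{a_s}$ for a word $a$. We use two identities:
$$P_x(\omega^i)\in D_x\mathbb Z[\omega]\quad(0\le i<q),\qquad\Big(\prod_xD_x\Big)^2=\pm q^q.\tag{4}$$
The first holds because $P_x(\omega^i)/D_x$ is the Gaussian binomial coefficient $\binom ix_\omega$, an integer polynomial in $\omega$. The second gives the discriminant of $z^q-1$.

The decoder enters node $a$ with a vector $v^a\equiv u^a\pmod{D_a}$ over $\mathbb Z[\zeta]$, starting from zero at the root. By (2),
$$\sum_{y\le x}P_{x,y}u^{ay}[\mathbf j]=\sum_iP_x(\omega^i)u^a[i,\mathbf j].$$
Hence by (4), the vector
$$v^{ax}[\mathbf j]=\sum_iP_x(\omega^i)v^a[i,\mathbf j]-\sum_{y<x}P_{x,y}u^{ay}[\mathbf j]$$
is congruent to $u^{ax}$ modulo $D_{ax}$.

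Let $\varphi$ and $\mathrm{Nm}$ be the degree and the absolute norm of $\mathbb Q(\zeta)$. A node $a$ of depth $t$ is *safe* if
$$\mathrm{Nm}(D_a)^{1/\varphi}\ge n^{A_0+3}q^{t/2}.$$
At the first safe node on a path, $u^a$ is recovered from $v^a$ by rounding, with no samples. Nodes at depth $m_0=\lfloor n/\ln n\rfloor$ with no safe prefix are measured. We decode every $U_{c,r}$ with $r\ne0$ in this way, sample each $U_{c,0}$ in full, and apply bin detection and completion with $\nu=n$.

**Theorem 2 (Bounded Values).** *Under Assumptions 1 and 2, this algorithm outputs $F$ exactly with probability $1-O(1/S)$. It uses $O(S\sqrt n\log^{5/2}n)$ non-adaptive samples and $O(Sn^2)$ operations.*

*Proof.* See Appendix E. ∎

## V. Lower Bound

Fix $A\ge1$. A *subsampling algorithm* first selects, independently of $f$, at most $n^A$ sets $\{\mathbf{Ml}+\mathbf d:\mathbf l\in\mathbb Z_q^{s}\}$ with $q^s\le Sn^A$. It then queries any points of these sets, adaptively if it wishes. This class contains $q$-SFT and both algorithms above. The congruences of Section IV limit what each of its samples can reveal.

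**Theorem 3 (Lower Bound).** *Under Assumption 1 with all $\alpha_i=1$, a subsampling algorithm that outputs $F$ with probability at least $1/2$ needs $\Omega(S\sqrt{n/\log n})$ samples.*

*Proof.* See Appendix F. ∎

## VI. Conclusion and Future Work

For random supports and arbitrary values, the noiseless sample complexity of affine subsampling is $S\sqrt n$ up to logarithmic factors, and it is attained in almost linear time. The improvement is asymptotic, and we make no claim about moderate $n$. It also relies on exact samples and does not extend to the constant-SNR model of [1].

Two questions remain. One is whether sampling patterns outside the class of Section V can reach $O(S)$ samples when values repeat. The other is whether Theorem 1 can be achieved non-adaptively in time $S\,\mathrm{poly}(n)$.

## Appendix

### A. Proof of Proposition 1

Call a term *uncovered* if it shares its bin in every group. Then either some other term meets it in two groups, or $C$ distinct terms meet it, one in each group. Two windows together contain at least $b+2C$ coordinates. A term is therefore uncovered with probability at most
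$$C^2Sq^{-b-2C}+(S/B)^C\le2n^{-4}.$$
Moving one term changes the number of uncovered terms by at most $2C+1$. By McDiarmid's inequality, w.h.p. there are at most $3S/n^4$ of them.

Next fix a group and condition on all digits in its window. Consider a bin with at least two terms, two of which have values $\alpha,\alpha'$. Since $|X+Y|\ge|X|+|Y|-1$ for finite nonempty $X,Y\subset\mathbb C$, the sum $\alpha\omega^x+\alpha'\omega^{x'}$ takes more than $q$ values. Only $q$ values of $U_{c,r}[\mathbf j]$ pass the ratio test. So each $r$ independently fails the test with probability at least $q^{-2}$, and the bin passes with probability at most $(1-q^{-2})^{n^{1/4}}$. The bins are conditionally independent. By Hoeffding's inequality, w.h.p. at most $S/n^4$ such bins pass in each group.

An uncorrupted bin with one term reports correctly, and an uncorrupted empty bin reports nothing. Every wrong location is thus due to an uncovered term, a passing bin with several terms, or one of at most $C(n+1)S/n^4$ corrupted bins. Each accounts for at most two locations, for a total of $O(S\log n/n^3)$. ∎

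### B. Proof of Proposition 2

For composite $q$, differences of small additive order collide too often under linear hashing. We first control them.

Put $K=S/n^2$ and let $b'$ be least with $q^{b'}\ge4q^2K$. For each divisor $d>1$ of $q$, let $G_d=\{\mathbf k\in\mathbb Z_q^\nu:d\mathbf k=\mathbf 0\}$ and $t_d=d^{b'}/(12q)$. If $d<q$, the expected number of terms in a coset of $G_d$ is
$$S(d/q)^\nu\le d^{b'}n^22^{-(\nu-b')}=o(t_d).$$
Since $t_d=2^{\Omega(n)}$, a Chernoff bound shows that w.h.p. no such coset holds more than $t_d$ terms.

Delete from the estimate all entries lying in a coset, with $1<d<q$, that holds more than $2t_d$ of its entries. In such a coset the wrong entries outnumber the correct ones, so each $d$ adds at most $K$ errors. Let $\Delta$ be $F_\nu$ minus the pruned estimate. It has at most $qK\le3t_q$ nonzero entries. Thus for every divisor $d>1$, including $q$, each coset of $G_d$ contains at most $3t_d$ points of $\operatorname{supp}\Delta$.

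In one trial, draw $\mathbf M\in\mathbb Z_q^{\nu\times b'}$ uniformly and compute the tables (1) of $\Delta$ for offsets $\mathbf 0,\mathbf e_1,\dots,\mathbf e_\nu$. Read a location $\mathbf k$ and a value from each bin $\mathbf j$ by the ratio test, and keep the report only if $\mathbf M^{\mathrm T}\mathbf k=\mathbf j$. Estimate unreported locations as zero.

The trial is correct at $\mathbf k$ whenever no other point of $\operatorname{supp}\Delta$ shares its bin. A difference of order $d$ is annihilated by $\mathbf M^{\mathrm T}$ with probability $d^{-b'}$. So for every $\mathbf k$, the error probability is at most $\sum_d3t_dd^{-b'}\le1/4$. The majority over $O(n)$ trials is w.h.p. correct at all locations.

The trials use $O(n^2q^{b'})=O(S)$ samples. To evaluate $\mathbf M^{\mathrm T}\mathbf k$ in $O(n)$ operations, split $\mathbf k$ into $O(1)$ pieces, each with at most $\sqrt S$ possible values, and tabulate their images. Subtracting the estimate then costs $O(Sn)$ per trial. This dominates the other work. ∎

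### C. Proof of Proposition 3

**The ideal process.** Let the root entries be i.i.d., generated as follows. The multiset $Y$ contains an independent $\mathrm{Poisson}(1/B)$ number of copies of each $\alpha_i$. The entry is the sum of its elements, multiplied by independent uniform powers of $\omega$. Run the soft stage, always supplying the true earlier outputs.

We give unerased entries a hidden flag. A leading output *inherits* the flag *lost* if one of its inputs is lost. Any other unerased entry is *newly lost* if trimming deletes its true value. An entry that is neither erased nor lost is *live*. In the ideal process, rule 3 erases the later outputs exactly when the leading output is lost.

Distinct entries of a node depend on disjoint sets of root entries, so they are i.i.d. together with their messages and flags. Let $p_a$ be the probability that the guess at an entry of node $a$ is wrong.

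**Lemma 1.** *In the ideal process, conditionally on a message $(\mu,g)$:*

1. *if the entry is live, then $Z$ has law $\mu$;*
2. *$\Pr(\text{lost},\,Z=z)\le2\eta_g$ for every $z$;*
3. *the entry is lost with $Z$ in its list with probability at most $2q^{1-3m}$.*

*Proof.* We use induction on the depth, conditioning on everything from which the message is computed. At the root the claims follow from the definition of trimming.

For a leading output, $Z'_e$ has the untrimmed law given that no input is lost. This proves claim 1 and shows that it is newly lost with value $z$ with probability at most $\eta_g$. The inputs are independent and all coefficients in (3) are nonzero. By claim 2 for the inputs, the output inherits the flag and equals $z$ with probability at most $2q\eta_{g-1}\le\eta_g$. This proves claim 2. A newly lost value is never in the list, so summing the last bound over at most $1/\eta_g$ atoms proves claim 3.

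A later output is unerased only if no input is lost and $Z'_e$ is in the leading list. Given this and $Z'_e,\dots,Z'_{x-1}$, its value has exactly the untrimmed conditional law. The claims follow as at the root. ∎

**Lemma 2.** *There is a set $\mathcal A$ of stop nodes with $\sum_{a\in\mathcal A}q^{-|a|}\sqrt{p_a}=O(\log n/\sqrt m)$.*

*Proof.* See Appendix D. ∎

**Choosing the stop nodes.** Note that $q^m=S^{o(1)}$. The expected number of terms that share their first $\nu$ digits with another term is at most $S^2q^{-\nu}\le Sq^{-3m}$. By McDiarmid's inequality, w.h.p. there are at most $2Sq^{-3m}$.

Simulate the ideal process on $q^m$ root entries, using the nonzero values of $F_\nu$ in place of the $\alpha_i$. The simulated inputs are within total variation distance $O(q^{-2m})$ of the ideal ones. From $O(nm^2)$ runs we therefore obtain, w.h.p., numbers satisfying
$$p_a+1/m\le\tilde p_a\le p_a+3/m\qquad\text{for all }|a|\le m.$$
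Choose the stop nodes to minimize $\sum_aq^{-|a|}\sqrt{\tilde p_a}$, by dynamic programming on the tree. By Lemma 2 the minimum is $O(\log n/\sqrt m)$.

**The hard stage.** We claim that the guess for an unmeasured $v$ is correct whenever at most one of its $L$ input guesses is wrong. In that case a matching correction exists. The corrected guesses differ from the truth by a vector $y$ with at most two nonzero entries, whose Fourier sums vanish at all $v'<v$.

The sum at $v'=0$ shows that either $y=0$, or $y$ has opposite values at two positions $\mathbf i,\mathbf i'$. In the latter case $\langle v',\mathbf i-\mathbf i'\rangle=0$ for all $v'<v$. An unmeasured $v$ is the sum of two earlier words, so the Fourier sum of $y$ also vanishes at $v$. This proves the claim.

A step therefore turns error probability $p$ into at most $(Lp)^2$, so the bound on $L^2p$ is squared. Initially $L^2p\le1/2$, so an accepted guess is wrong with probability at most $2^{-n^2}$. The fraction of samples taken below a stop node is at most $J(w+1)/L=O(\sqrt{\tilde p_a}\log^2n)$. The same order bound holds when the stop node itself is measured. Summing over stop nodes gives $O(B\log^3n/\sqrt m)$ samples.

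**The actual input.** The decoder descends at most $m+Jw\le2m$ levels. Call a set of $q^{2m}$ bins that agree in their last $b-2m$ digits a *block*. Measured entries are always exact, and all other computations stay within a block. Errors therefore do not spread between blocks.

Fix a *design*, meaning a set of stop nodes, each either measured or assigned an $L$ with $L^2p_a\le1/2$. Suppose for now that the decoder is given the true $Y_{\mathbf j}$. Each term falls in a given block with probability $q^{2m}/B$. Replacing these Bernoulli variables by Poisson variables gives the ideal input, at total variation distance at most $S(q^{2m}/B)^2$.

On the ideal input, the decoder follows the ideal process unless the event in Lemma 1(3) occurs or an accepted guess is wrong. So a block fails with probability at most
$$q^{4m}/B+mq^{2m}\cdot2q^{1-3m}+q^{2m}2^{-n^2}\le n^{-6}.$$
Moving one term affects at most two blocks. By McDiarmid's inequality, the fraction of failed blocks exceeds $2n^{-6}$ with probability $\exp(-S^{1-o(1)})$. There are at most $(n+2)^{2q^m}=\exp(S^{o(1)})$ designs. Hence w.h.p. the bound holds for all of them, including the one computed from $F_\nu$.

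Finally, the blocks in which some $Y_{\mathbf j}$ is misread contain at most $2Sq^{-m}$ bins. In total, fewer than $S/n^4$ entries are wrong.

Each list has at most $q^{3mR}$ atoms, so a butterfly can be processed by enumeration in $2^{O(m\log n)}$ operations. The hard stage and the FFTs take $B\,\mathrm{poly}(n)$ operations. This gives the time bound. ∎

### D. Proof of Lemma 2

For an entry of node $a$, let $\varepsilon_a$, $\theta_a$ and $\rho_a$ be the probabilities that it is erased, lost and newly lost. Put
$$\beta_a=\varepsilon_a+\theta_a,\qquad h_a=\mathbb E\big[\mathbf 1_{\rm live}\ln(1/\mu(Z))\big].$$
Lemma 1 and the inequality $1-\max\mu\le H(\mu)$ give $p_a\le h_a+\beta_a$.

Follow a uniformly random path, and write $h_t,\beta_t$, and so on for these quantities at depth $t$. For a small constant $\gamma>0$, let $\tau$ be the first $t$ at which
$$h_t\le1/m,\qquad h_t\ge\sqrt m,\qquad\beta_t\ge\gamma/\sqrt m,\qquad\text{or}\quad t=m.$$
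We take $\mathcal A$ to be the set of nodes reached at time $\tau$.

**1) Conservation.** If a butterfly has a lost input, none of its outputs is live or newly lost. Suppose that it has no lost input. Let $\iota_x\ge0$ be minus the logarithm of the untrimmed conditional mass of $Z'_x$ given $Z'_e,\dots,Z'_{x-1}$. The map (3) is a Vandermonde matrix times an invertible diagonal matrix. By the chain rule,
$$\sum_{x\ge e}\iota_x=\sum_{i\notin E}\ln(1/\mu_i(Z_i)).\tag{5}$$
A live output contributes at most $\iota_x$ to $h$, since trimming increases the surviving masses. A newly lost output has $\iota_x\ge\ln(1/\eta_R)\ge m$. Hence
$$\frac1q\sum_x(h_{ax}+m\rho_{ax})\le h_a.$$
Similarly $h_0+m\rho_0\le\mathbb E|Y|\ln q\le\ln q$. So $h_t$ is a nonnegative supermartingale with $h_{t+1}\le qh_t$, and $\sum_t\mathbb E\rho_t\le(\ln q)/m$.

A lost entry passes its flag to at most one output, which has larger age. Each newly lost entry therefore accounts for at most $R$ lost entries. All levels have equally many entries, so
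$$\Pr(h_\tau\ge\sqrt m)=O(1/\sqrt m),\qquad\sum_{t\le m}\mathbb E\theta_t=O(\log n/m).\tag{6}$$

**2) Erasures.** Let $s_g(a)$ be the probability that an entry of $a$ is unerased and has age at least $g$. Only leading outputs have age above 1, and an output $x\ge1$ is leading only if some input is erased. By independence, for $g\ge1$,
$$s_{g+1}(a0)\le qs_g(a),\qquad s_{g+1}(ax)\le q^2\varepsilon_as_g(a)\quad(x\ge1).$$
Before time $\tau$ we have $\varepsilon_a<\gamma/\sqrt m$, so
$$\frac1q\sum_x\sqrt{s_{g+1}(ax)}\le\big(q^{-1/2}+q\sqrt{\varepsilon_a}\big)\sqrt{s_g(a)}\le0.8\sqrt{s_g(a)}.$$
At the root, $s_g=0$ for $g\ge2$. By iteration, the expectation of $s_R$ at depth $t$ on the event $\tau\ge t$ is at most $0.8^{R-1}\le n^{-4}$.

A butterfly preserves the number of erasures unless its leading output is lost or it overflows. At node $a$ it overflows with probability at most $qs_R(a)$. Also $\varepsilon_0\le1/m$ by Markov's inequality. Summing increments gives
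$$\mathbb E\varepsilon_\tau\le1/m+q\sum_{t\le m}\mathbb E\theta_t+qmn^{-4}.$$
Together with (6), this yields
$$\mathbb E\beta_\tau=O(\log n/m),\qquad\Pr(\beta_\tau\ge\gamma/\sqrt m)=O(\log n/\sqrt m).\tag{7}$$

**3) Progress.** Put $\psi(h)=\min(1,h)$. Consider a node $a$ before time $\tau$, with $h=h_a$ and $\beta=\beta_a$. Let $\tilde h$ be the expectation of $\iota_0$ on the event that all $q$ inputs are live. Given this event, $Z'_0=\sum_iZ_i$, and the input lists are i.i.d. with mean entropy $h/(1-\beta)\ge h$. By Lemma 3 below,
$$\tilde h\ge(1-\beta)^q\big(h+c_0\psi(h)\big)\ge h+\tfrac12c_0\psi(h).$$
The last step uses $h\le\sqrt m\,\psi(h)$ and $\beta<\gamma/\sqrt m$, with $\gamma$ small enough.

By (5), $\tilde h+\sum_{x\ge1}h_{ax}\le qh$. Some child therefore has $h_{ax}=h-\Delta$ with $\Delta\ge c_1\psi(h)$, where $c_1=c_0/(2q)$.

The function
$$G(h)=h(2q\sqrt m-h)+\ln(1+mh)$$
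is nonnegative, increasing and concave on $[0,q\sqrt m]$, and the stopped process stays in this interval. At $h-\Delta$, the function lies below its tangent at $h$ by
$$\Delta^2-\ln(1-y)-y,\qquad y=\frac{\Delta}{h+1/m}.$$
If $h\ge1$ then $\Delta\ge c_1$, and if $1/m<h<1$ then $y\ge c_1/2$. In both cases this gap is at least a positive constant. Since $h_t$ is a supermartingale and that child has probability $1/q$, the expectation of $G(h_t)$ drops by a constant at each step before $\tau$. Hence
$$\mathbb E\tau=O(G(h_0))=O(\sqrt m),\qquad\Pr(\tau=m)=O(1/\sqrt m).\tag{8}$$

By (6)–(8), $h_\tau\le1/m$ except with probability $O(\log n/\sqrt m)$. Jensen's inequality now gives
$$\mathbb E\sqrt{p_\tau}\le O(\log n/\sqrt m)+\sqrt{1/m+\mathbb E\beta_\tau}=O(\log n/\sqrt m).\qquad∎$$

**Lemma 3.** *There is an absolute constant $c_0>0$ with the following property. If $\mu,\mu'$ are i.i.d. random finitely supported distributions on $\mathbb C$ with $\mathbb EH(\mu)=h<\infty$, then $\mathbb EH(\mu*\mu')\ge h+c_0\psi(h)$.*

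*Proof.* For independent finitely supported variables in an abelian group, let $d(X,Y)=H(X-Y)-\frac12H(X)-\frac12H(Y)$. By [16, Proposition 1.3], there is an absolute $\epsilon_*>0$ such that $d(X,Y)\le\epsilon_*$ implies $d(X,V)\le12\,d(X,Y)$, for some $V$ uniform on a finite subgroup.

The only finite subgroup of $\mathbb C$ is $\{0\}$, and $d(X,0)=H(X)/2$. Taking $X\sim\mu$ and $-Y\sim\mu'$, we get
$$d:=H(\mu*\mu')-\tfrac12H(\mu)-\tfrac12H(\mu')\ge\min\big(\epsilon_*,H(\mu)/24\big).$$
Convolution does not decrease entropy, so also $d\ge\frac12|H(\mu)-H(\mu')|$. Since $\psi$ is 1-Lipschitz,
$$\psi(h)\le\mathbb E\psi(H(\mu))+\mathbb E|H(\mu)-H(\mu')|=O(\mathbb Ed).\qquad∎$$

### E. Proof of Theorem 2

**Rounding.** Fix $c$, an offset $r\ne0$, a node $a$ of depth $t$, and a complex embedding $\sigma$ of $\mathbb Q(\zeta)$. The number $\sigma(u^a[\mathbf j'])$ is a sum of $S$ independent contributions, one from each term. Each has magnitude $O(n^{A_0})$ and is nonzero with probability $q^{t-b}$. Each has mean zero, because digit $r$ is uniform and lies outside the window. By Bernstein's inequality,
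$$|\sigma(u^a[\mathbf j'])|\le n^{A_0+2}q^{t/2}$$
except with probability $e^{-\Omega(n^2)}$. So w.h.p. this holds for all choices at once.

By Dirichlet's unit theorem, $D_a$ has an associate $g_a$ whose conjugates all have magnitude $\Theta(\mathrm{Nm}(D_a)^{1/\varphi})$. It is found in $\mathrm{poly}(n)$ operations by rounding in a fixed basis of the logarithmic unit lattice. There are only $S^{o(1)}$ nodes, so this cost is negligible.

At a safe node, every conjugate of an entry of $u^a/g_a$ is $O(1/n)$, so all its coordinates have magnitude below $1/2$. The entries of $(v^a-u^a)/g_a$ have integer coordinates. Therefore
$$u^a=v^a-g_a\operatorname{round}(v^a/g_a),$$
with rounding applied to each coordinate. By induction along the traversal, all tables are recovered exactly. Propositions 1 and 2 then give $F$.

**Cost.** Along a uniformly random path, put
$$W_t=\varphi^{-1}\ln\mathrm{Nm}(D_{a_1\cdots a_t})-\tfrac t2\ln q.$$
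This is a random walk with bounded i.i.d. steps. The steps have mean zero by (4), and positive variance because $D_0=1$.

Stop the walk when it leaves $(-\sqrt{m_0},(A_0+3)\ln n)$. Optional stopping shows that it exits below with probability $O(\log n/\sqrt{m_0})$, and that its expected duration is $O(\sqrt{m_0}\log n)$. By Markov's inequality, the fraction of depth-$m_0$ nodes with no safe prefix is $O(\log n/\sqrt{m_0})$.

These nodes do not depend on $f$, so the sampling is non-adaptive. The number of samples is
$$O\big(CB+CnB\log n/\sqrt{m_0}\big)=O(S\sqrt n\log^{5/2}n).$$
The traversals take $O(CnBm_0)=O(Sn^2)$ operations. The FFTs, bin detection and completion fit within the same bound. ∎

### F. Proof of Theorem 3

Fix the algorithm's random choices so that it still succeeds with probability at least $1/2$. Pad each $\mathbf M$ with zero columns so that $s$ is the largest integer with $q^s\le Sn^A$.

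The monic polynomials $P_0,\dots,P_{q-1}$ form a basis over $\mathbb Z[\omega]$ of the polynomials of degree below $q$. Expand $z^l$ in this basis in each coordinate, and apply (4) and the inverse of (1). On each selected set this gives
$$f[\mathbf{Ml}+\mathbf d]=\sum_{a\in\mathbb Z_q^s}\lambda_{\mathbf l,a}D_az_a,$$
where $\lambda_{\mathbf l,a}\in\mathbb Z[\omega]$ does not depend on $f$, and $z_a\in\mathbb Z[\omega]$ does not depend on $\mathbf l$.

Let $\mathfrak p$ be a prime ideal of $\mathbb Z[\omega]$ dividing $q$. For uniform $a$, the valuation $v_{\mathfrak p}(D_a)$ is a sum of $s$ bounded i.i.d. variables, each of mean $v_{\mathfrak p}(q)/2$ by (4). Put $y=\lfloor s/2-K\sqrt{n\ln n}\rfloor$ for a large constant $K$. By Hoeffding's inequality, $q^y$ divides $D_a$ for all but a fraction $n^{-2A-1}$ of the words $a$.

The residues of $f$ modulo $q^y$ on all selected sets are therefore determined by at most $S/n$ of the elements $z_a$, taken modulo $q^y$. There are only $2^{O(S)}$ possibilities for these residues.

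The value $f[\mathbf 0]=S$ is fixed. For $\mathbf m\ne\mathbf 0$, each coordinate of $f[\mathbf m]$ in the power basis is a sum of $S$ bounded independent variables of mean zero. So w.h.p. all these coordinates have magnitude at most $n\sqrt S$. Call such an input *typical*. Given its residue, an answer on a typical input has at most
$$(2n\sqrt S/q^y+1)^{q}=2^{O(\sqrt{n\log n})}$$
possible values.

An algorithm with $T$ queries thus has at most $2^{O(S+T\sqrt{n\log n})}$ distinct outputs on typical inputs. Each equals $F$ with probability at most $S!/N^S\le(S/N)^S=2^{-\Omega(Sn)}$. Success with probability $1/2$ forces $T=\Omega(S\sqrt{n/\log n})$. ∎
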